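# Sharp Lower Bounds for Strategy Control of Tie-Free Evolutionary Prisoner's Dilemmas on Toroidal Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many players must be fixed to cooperation so that an evolutionary game with stochastic imitation on a toroidal grid reaches total cooperation from every initial state. Chen and Yu showed that the answer is four for two-dimensional prisoner's dilemmas that have no payoff ties and satisfy one further inequality. We find the answer for every tie-free prisoner's dilemma in every dimension $d\ge2$, when all sides of the grid have the same even length $n\ge4$. Suppose a cooperator needs $k$ cooperating neighbors to outearn a defector who has one, with $k$ capped at $2d$. Then the minimum is exactly $2^k$ if $k\le d$, and exactly $2^{2d-k}n^{k-d}$ if $k>d$. For odd $n$ we obtain the same order of growth. In two dimensions we find the exact minimum on every $N\times M$ grid with $4\le N\le M$. When the inequality of Chen and Yu is reversed, it jumps from $4$ to $2N-1$, $2N$ or $NM$. The lower bounds follow from an exact formula for the $q$-forcing numbers of tori with equal even sides, whose main case is proved with nilpotent difference operators at a root of unity.

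## I. Introduction

A cooperator who loses to every defector in a single encounter can still prosper among other cooperators. Since the work of Nowak and May [1], imitation on a grid has been a standard setting in which to study this effect. It also raises a question of design. If some players can be committed to cooperation, how many are needed before all the others follow?

Riehl and Cao [2] formalized this question as the Minimum Agent Consensus Control (MACC) problem, and solved it on complete, star and ring networks. The closest earlier work is that of Chen and Yu [3] on the two-dimensional toroidal grid. For tie-free prisoner's dilemmas whose payoffs satisfy

$$2p_1+2p_2>p_3+3p_4, \tag{1}$$

they proved that a $2\times2$ square of fixed cooperators suffices and that three fixed cooperators do not. They also proved that the square suffices for a class of snowdrift games.

Their result leaves open whether (1) can be weakened, what control costs when (1) fails, and what replaces the number four in higher dimensions. The difficulty is the lower bound. Sets of three nodes can be inspected directly. A large set, however, may be scattered so that its nodes help a growing cluster one after another, and every such placement has to be excluded.

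The contribution of this paper has two parts.

First, we solve the MACC problem with cooperation as the target for all tie-free prisoner's dilemmas on two families of grids with sides at least four. These are the grids of any dimension $d\ge2$ with equal even sides, and all two-dimensional grids. For side length $n$, as cooperation becomes less profitable, the optimum in the first family runs through

$$4,\ 8,\ \dots,\ 2^d,\ \ 2^{d-1}n,\ 2^{d-2}n^2,\ \dots,\ 2n^{d-1},\ n^d .$$

The result of [3] is the first term for $d=2$, and (1) is exactly the condition under which a bounded number of nodes suffices there. We also obtain the optimum for the snowdrift games controlled in [3], where it can be two.

Second, we compute the graph parameter behind these lower bounds. It is the $q$-forcing number of Amos, Caro, Davila and Pepper [4]. The case $q=1$ is the zero forcing number [5], known in control theory through the controllability of linear networks [6]. Zero forcing numbers are known for hypercubes and planar grids [5], for products of two cycles [7], and for the product of a connected graph with a cycle at least twice as long as its order [8]. We determine the $q$-forcing number of tori with equal even sides for all $q$ and $d$, and deduce it for equal-sided grids without periodic boundary, including hypercubes. To our knowledge, these general formulas are new.

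Section II describes the model. Section III states the control results and reduces them to forcing. Section IV proves the forcing bounds, and Section V concludes. The Appendix completes the two-dimensional case.

## II. Stochastic Evolutionary Game Model

### A. Toroidal Grid

Let $d\ge2$ and $n_1,\dots,n_d\ge4$. The toroidal grid $\mathcal G_{n_1,\dots,n_d}$ has node set $\mathcal N=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_d}$. A *direction* is one of the vectors $\pm e_1,\dots,\pm e_d$, and the $2d$ neighbors of $v$ are the nodes $v\pm e_i$. The grid has no triangles. When all sides equal $n$, we write $\mathcal G_n^d$.

### B. Evolutionary game model with stochastic imitation rule

We use the stochastic evolutionary game (SEG) of [3], extended to dimension $d$. Each node plays $C$ or $D$ against all its neighbors, with the following payoffs to the row player.

| | $C$ | $D$ |
|---|---|---|
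| $C$ | $p_1$ | $p_2$ |
| $D$ | $p_3$ | $p_4$ |

A *state* is the set $X\subseteq\mathcal N$ of cooperators, and $s(v)$ is the number of neighbors of $v$ in the current state. A cooperator and a defector with $j$ cooperating neighbors earn, respectively,

$$P^C_j=jp_1+(2d-j)p_2,\qquad P^D_j=jp_3+(2d-j)p_4 .$$

The nodes of a set $\mathcal N_C$ are *fixed* and always cooperate. The others are *free*. At each time step every free node picks a uniformly random neighbor. If that neighbor earns strictly more, the node may copy its strategy. Otherwise the node keeps its own. Updates are simultaneous and, given the past, independent. We make three assumptions.

**(A1)** For some $\delta>0$, a free node that picks a strictly better neighbor copies it with probability at least $\delta$.

**(A2)** $p_3>p_1>p_2$, $\ p_3>p_4$, $\ P^C_0<P^D_1$ and $P^C_2<P^D_2$.

**(A3)** The game is *tie-free*: $P^C_j\ne P^D_l$ for $0\le j\le 2d-1$ and $1\le l\le2d$.

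*Remark 1:* Every prisoner's dilemma ($p_3>p_1>p_4>p_2$) satisfies (A2) in every dimension. For $d=2$, the snowdrift games satisfying (A2) are those of [3, Theorem 3.2], and under (A2) condition (A3) is the no-tie condition of [3, Corollary 3.1].

By (A2), both $P^C_j$ and $P^D_j$ increase strictly with $j$. Their difference is affine in $j$, so comparing them at $j=2$ and $j=2d$ gives

$$P^C_j<P^D_j\qquad(2\le j\le 2d). \tag{2}$$

We call $\mathcal N_C$ *controlling* if, from every initial state containing $\mathcal N_C$, the SEG reaches the state $\mathcal N$ in finite time almost surely. The MACC problem asks for the least size $\mu$ of a controlling set.

## III. Control of SEG to Total Cooperation

Define the *invasion threshold* $k$ to be the least $j\le 2d-1$ with $P^C_j>P^D_1$, and put $k=2d$ if there is no such $j$. Under (A2) we have $k\ge1$, and in a prisoner's dilemma $k\ge2$. Let

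$$m=\begin{cases}2^k,&k\le d,\\ 2^{2d-k}\,n^{k-d},&k>d.\end{cases}$$

**Theorem 3.1 (Minimum control in any dimension):** Consider the SEG on $\mathcal G_n^d$, with $d\ge2$ and $n\ge4$, satisfying (A1)–(A3).

i) If $n$ is even, then $\mu=m$.

ii) If $n$ is odd, $k\le d$ and $n>2k$, then $\mu=m$.

iii) If $n$ is odd and $k>d$, then $n^{k-d}\le\mu\le m$.

The proof is in Subsection III-C. Since $k\le d$ exactly when $P^C_d>P^D_1$, the theorem gives the following.

**Corollary 3.1 (Critical condition for bounded control):** Fix $d$ and the payoffs, and assume (A1)–(A3). On $\mathcal G_n^d$, the number $\mu$ stays bounded as $n\to\infty$ if and only if

$$d(p_1+p_2)>p_3+(2d-1)p_4 .$$

For $d=2$ this is (1).

*Remark 2:* The donation game has $(p_1,p_2,p_3,p_4)=(b-c,-c,b,0)$ with $b>c>0$. It is tie-free unless $2dc/b\in\{1,\dots,2d-2\}$, and $k=\min\{\lfloor 2dc/b\rfloor+2,\,2d\}$. Hence every threshold from $2$ to $2d$ occurs. For $d=3$ and even $n$ the values are:

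| $b/c$ | $(6,\infty)$ | $(3,6)$ | $(2,3)$ | $(3/2,2)$ | $(1,3/2)$ |
|---|---|---|---|---|---|
| $\mu$ | $4$ | $8$ | $4n$ | $2n^2$ | $n^3$ |

In two dimensions the sides need not be equal or even.

**Theorem 3.2 (Minimum control in two dimensions):** Consider the SEG on $\mathcal G_{N,M}$, with $4\le N\le M$, satisfying (A1)–(A3). Then

$$\mu=\begin{cases}2,& p_3+3p_4<p_1+3p_2,\\ 4,& p_1+3p_2<p_3+3p_4<2p_1+2p_2,\\ 2N-\varepsilon,& 2p_1+2p_2<p_3+3p_4<3p_1+p_2,\\ NM,& 3p_1+p_2<p_3+3p_4.\end{cases}$$

Here $\varepsilon=1$ if $N=M$ is odd and $3p_1+p_2>2p_3+2p_4$, and $\varepsilon=0$ otherwise.

The proof is postponed to the Appendix.

*Remark 3:* For prisoner's dilemmas with $N\ge5$, the second line is due to [3]. The first line occurs for the snowdrift game $(1-c/2,\,1-c,\,1,\,0)$ with $3/4<c<6/7$ and $c\neq4/5$, where [3] uses four nodes. The value $2N-1$ occurs for the prisoner's dilemma $(10,-5,11,0)$, so Theorem 3.1 i) is false without its parity assumption.

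Assumption (A3) cannot be dropped either.

**Proposition 3.1:** On $\mathcal G_{N,M}$, if $3p_1+p_2=2p_3+2p_4$, then $\mu\ge NM/4$. This applies to the prisoner's dilemma $(5,-1,7,0)$, which satisfies (1).

*Proof:* Suppose the defectors form a single $2\times2$ square. Each earns $P^D_2$ and each adjacent cooperator earns $P^C_3=P^D_2$, so the state never changes. A controlling set must therefore meet all $NM$ such squares, and each node lies in four of them. ∎

**Open Problem:** Determine $\mu$ on $\mathcal G_n^d$ when $n$ is odd, $d\ge3$ and $d<k<2d$.

### A. Moves and connection to SEG

For the upper bound we replace random choices by designed ones. This is the method of [9], as used in [3, Lemma 3.1]. Throughout this subsection (A1)–(A3) hold.

A free node is *exposed* if it has a strictly better neighbor with the opposite strategy. A free cooperator with no cooperating neighbor is exposed, because $P^C_0<P^D_1$. A *move* switches the strategies of a set of exposed nodes, where the set must contain every free cooperator with no cooperating neighbor.

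**Lemma 3.1:** If from every state containing $\mathcal N_C$ some sequence of moves leads to $\mathcal N$, then $\mathcal N_C$ is controlling.

*Proof:* Consider one move. A node that is to switch does so with probability at least $\delta/(2d)$. A free node that is to stay does so if it picks a neighbor with its own strategy. If it has no such neighbor, it is a defector with the largest possible payoff $P^D_{2d}$, and it stays surely. So the move occurs with probability at least $(\delta/(2d))^{|\mathcal N|}$.

There are finitely many states. Hence there are $T$ and $\eta>0$ such that, given any past, the absorbing state $\mathcal N$ is reached within $T$ steps with probability at least $\eta$. ∎

Call a state *calm* if no free cooperator is exposed. From a state that is not calm, switching all exposed free cooperators is a move that decreases $|X|$. The next lemma handles calm states. It is a version, valid in every dimension, of the two-step operations in [3].

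**Lemma 3.2 (Removal of one cooperator):** Let $X$ be calm, let $u$ be a free cooperator, and let $v=u+e$ be a defector, where $e$ is a direction. Put $K=\max\{2,s(u)\}$ and

$$U=\{v+g:\ g\text{ a direction},\ g\perp e,\ u+g\in X\}\setminus X .$$

Suppose that $u+g\in X$ for some direction $g\perp e$, and that every $w\in U$ is exposed and has $s(w)\le K$. Then two moves lead to $X\setminus\{u\}$.

*Proof:* Switch $U$. At least $K-1$ directions $g\perp e$ satisfy $u+g\in X$. Counting $u$, the defector $v$ now has at least $K$ cooperating neighbors.

The nodes of $U\cup\{u\}$ are all neighbors of $v$, so no two are adjacent, and their values of $s$ have not changed. By (2), each earns at most $P^C_K<P^D_K$ and is exposed. Switch them all.

Both steps are moves, since every free cooperator has a cooperating neighbor in $X$ and in $X\cup U$. ∎

Consider a product $R=I_1\times\dots\times I_d$ in which each $I_i$ is $\{0\}$, $\{0,1\}$ or $\mathbb Z_{n_i}$. These factors contribute $0$, $1$ and $2$ neighbors inside $R$ to each node of $R$. We call $R$ a *$k$-box* if the contributions sum to $k$.

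**Lemma 3.3 (Control by a box):** Every $k$-box is controlling.

*Proof:* If $k=2d$, then $R=\mathcal N$. So let $k<2d$ and $\mathcal N_C=R$. Since $n_i\ge4$, every free node has at most one fixed neighbor. The free nodes form a connected subgraph, because the nonempty sets $\{v:v_i\notin I_i\}$ are connected and intersect pairwise.

**Step 1: From any $X\ne\mathcal N$, moves lead to $R$.** It suffices to decrease $|X|$ when $X$ is calm and $R\ne X\neq\mathcal N$. By connectivity, some free cooperator has a defecting neighbor. Among these cooperators choose $u$ with $s(u)$ largest.

Since $X$ is calm, $u$ also has a cooperating neighbor. For $d\ge2$, perpendicularity defines a connected graph on the directions. So there are directions $e\perp g$ with $u+e\notin X$ and $u+g\in X$. Define $K$ and $U$ as in Lemma 3.2, and let $w\in U$.

*Case I: $w$ has a free cooperating neighbor $u'$.* Since $u'$ is not exposed, (A3), the choice of $u$ and (2) give

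$$P^D_{s(w)}<P^C_{s(u')}\le P^C_K<P^D_K .$$

So $w$ is exposed and $s(w)<K$.

*Case II: all cooperating neighbors of $w$ are fixed.* Then $s(w)=1$. The fixed neighbor earns at least $P^C_k>P^D_1$, so $w$ is exposed.

Lemma 3.2 therefore decreases $|X|$.

**Step 2: From $R$, moves lead to $\mathcal N$.** Suppose $X=J_1\times\dots\times J_d$, where each $J_i\supseteq I_i$ is either $\mathbb Z_{n_i}$ or an arc missing at least two points. Every cooperator has at least $k$ cooperating neighbors, and every defector adjacent to $X$ has exactly one. Thus all these defectors are exposed.

Choose $i$ with $J_i\ne\mathbb Z_{n_i}$. Extend $J_i$ by one point if it misses at least three, and by both points if it misses two. This is a move and preserves the form of $X$. Repeating it leads to $\mathcal N$, and Lemma 3.1 applies. ∎

### B. Forcing and connection to SEG

Let $q\ge0$. Color some nodes of a graph $G$ black and the rest white. Whenever a black node has at most $q$ white neighbors, color them all black. The initial set is *$q$-forcing* if every node eventually becomes black. The least size of such a set is the *$q$-forcing number* $F_q(G)$ [4].

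**Lemma 3.4:** Every controlling set is $(2d-k)$-forcing.

*Proof:* Let $Y$ be the final black set obtained from $\mathcal N_C$ with $q=2d-k$, and start the SEG from $X(0)=\mathcal N_C$. Suppose $X(t)\subseteq Y$ and a defector $v$ copies a cooperator $u$ at time $t$. Since $v$ earns at least $P^D_1$, we have $s(u)\ge k$. Thus $u\in Y$ has at most $q$ neighbors outside $Y$, and hence none. So $v\in Y$.

By induction $X(t)\subseteq Y$ for all $t$. If $\mathcal N_C$ is controlling, then $Y=\mathcal N$. ∎

*Remark 4:* This proof uses only that $p_3>p_4$ and that only strictly better neighbors are copied. The lower bounds of Theorem 3.1 therefore hold under any update schedule, and for every snowdrift or stag hunt game with $k\geq1$.

### C. Proof of Theorem 3.1

If $k\le d$, take the $k$-box $\{0,1\}^k\times\{0\}^{d-k}$. If $k>d$, take $\mathbb Z_n^{k-d}\times\{0,1\}^{2d-k}$. In both cases the box has $m$ nodes, so Lemmas 3.3 and 3.4 give

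$$F_{2d-k}(\mathcal G^d_n)\le\mu\le m .$$

The theorem now follows from Theorem 4.1 below. ∎

## IV. Forcing Numbers of Toroidal Grids

In this section $k$ is any integer with $1\le k\le 2d$, and $q=2d-k$.

**Theorem 4.1 (Forcing on tori):** Let $d\ge2$ and let all sides be at least $4$.

i) If $k\le d$ and each $n_i$ is even or larger than $2k$, then $F_q(\mathcal G_{n_1,\dots,n_d})=2^k$.

ii) If $k>d$ and $n$ is even, then $F_q(\mathcal G_n^d)=2^qn^{d-q}$.

iii) If $k>d$ and $n$ is odd, then $n^{d-q}\le F_q(\mathcal G_n^d)\le 2^qn^{d-q}$.

**Corollary 4.1 (Grids without periodic boundary):** Let $H$ be the product of $d\ge2$ paths with $n\ge2$ nodes each. Then $F_q(H)=n^{d-q}$ for $1\le q<d$. In particular, the $d$-dimensional hypercube has $q$-forcing number $2^{d-q}$.

*Proof:* Number each path $0,\dots,n-1$. The face $v_1=\dots=v_q=0$ is $q$-forcing, by induction on $v_1+\dots+v_q$.

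For the lower bound, map $\mathcal G^d_{2n}$ onto $H$ by $x\mapsto\min\{x,2n-1-x\}$ in each coordinate. The neighbors of $v$ whose image differs from that of $v$ map bijectively to the neighbors of the image of $v$. So the preimage of a $q$-forcing set is $q$-forcing, and $2^dF_q(H)\ge2^q(2n)^{d-q}$. ∎

The upper bounds in Theorem 4.1 hold because the growth in Step 2 of Lemma 3.3 shows that a $k$-box is $q$-forcing. For the lower bounds we use the following form of the nullity argument of [5].

**Lemma 4.1:** Let $W$ be a linear space of functions $\mathcal N\to\mathbb C$. Suppose that whenever $\psi\in W$ vanishes at a node and at $k$ of its neighbors, it vanishes at all its neighbors. Then $F_q\ge\dim W$.

*Proof:* If $\psi\in W$ vanishes on a $q$-forcing set, it vanishes on the black set at every stage, so $\psi=0$. Restriction to a $q$-forcing set is therefore injective on $W$. ∎

### A. Proof of Theorem 4.1 i)

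We label the edges and use functions that are locally polynomial in the labels, up to a common denominator. Hambardzumyan, Hatami and Qian [10] used locally polynomial functions of edge labels for bootstrap percolation. The functions $\chi_j$ below have the form of the exponentials of discrete complex analysis [11].

**Step 1: Labels.** We choose complex numbers $t_{i,x}$, for $1\le i\le d$ and $x\in\mathbb Z_{n_i}$, with three properties.

(a) No label lies in $\{0,\pm1,\dots,\pm k\}$. Also $t_{i,x}\ne-t_{i,x-1}$, and $t_{i,x}\ne\pm t_{l,x'}$ for $i\ne l$.

(b) $\prod_x(j+t_{i,x})=\prod_x(j-t_{i,x})$ for all $i$ and $1\le j\le k$.

(c) The matrix $\Gamma$ indexed by $I,J\subseteq\{1,\dots,k\}$, with entries $\Gamma_{I,J}=\prod_{i\in I,\,j\in J}\frac{j+t_{i,0}}{j-t_{i,0}}$, is nonsingular.

At the point $t_{i,0}=-i$ $(i\le k)$, the entry $\Gamma_{I,J}$ is nonzero exactly when $I\cap J=\emptyset$. After the column indices are complemented, $\Gamma$ is triangular with respect to inclusion and has nonzero diagonal. So (c) holds whenever $t_{i,0}$ is close enough to $-i$ for each $i\le k$.

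We treat the coordinates one at a time. Let $Z$ consist of $0,\pm1,\dots,\pm k$, the labels already chosen, and their negatives. Write $n=n_i$. It suffices to show that, for all but finitely many $\tau$, there are labels with $t_{i,0}=\tau$ that avoid $Z$, satisfy (b), and have no two consecutive labels opposite.

*Case I: $n$ is even.* Take $t_{i,x}=\tau\zeta^x$, where $\zeta$ is a primitive $n$th root of unity. The set of labels is closed under negation, which gives (b). Consecutive labels are not opposite, because $\zeta\neq-1$. Avoiding $Z$ excludes finitely many $\tau$.

*Case II: $n$ is odd and $n>2k$.* Put

$$E(z)=\prod_{j=1}^k(z^2-j^2),\qquad f(z)=z^n+\gamma z+E(z),\qquad \gamma=-\frac{\tau^n+E(\tau)}{\tau}.$$

Take as labels the roots of the monic polynomial $f$, with multiplicity, starting with $\tau$. The identity $f(j)+f(-j)=2E(j)=0$ is (b).

We have $f(0)\neq0$, and each nonzero element of $Z$ is a root for only one value of $\gamma$. Each value of $\gamma$ comes from finitely many $\tau$, so avoiding $Z$ excludes finitely many $\tau$. Finally, if $z$ and $-z$ were both roots, then $E(z)=0$ and $z\in Z$, which has been excluded.

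**Step 2: Functions.** For $1\le j\le k$ define

$$\chi_j(v)=\prod_{i=1}^d\ \prod_{0\le x<v_i}\frac{j+t_{i,x}}{j-t_{i,x}} .$$

By (b), this is well defined on the torus. Let $W$ be spanned by the $2^k$ products $\chi_J=\prod_{j\in J}\chi_j$. The value of $\chi_J$ at $\sum_{i\in I}e_i$ is $\Gamma_{I,J}$, so $\dim W=2^k$ by (c).

Fix a node $v$. Assign the number $z=0$ to $v$, the number $z=t_{i,v_i}$ to $v+e_i$, and the number $z=-t_{i,v_i-1}$ to $v-e_i$. By (a), these $2d+1$ numbers are distinct. At the node with number $z$, the function $\chi_j$ equals $\chi_j(v)(j+z)/(j-z)$.

Hence each $\psi\in W$ is given on these nodes by $Q(z)/\prod_{j=1}^k(j-z)$, for a polynomial $Q$ of degree at most $k$. If $\psi$ vanishes at $k+1$ of them, then $Q=0$. Lemma 4.1 gives $F_q\ge2^k$. ∎

### B. Difference operators at a root of unity

For part ii) we need a space of dimension $2^qn^{d-q}$ whose functions satisfy $q$ equations at every node. For $q\ge2$ there are more equations than unknowns. We construct $q$ operators such that imposing each one divides the dimension by at most $n/2$.

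Let $n=2r$ with $r\ge2$. Let $\zeta$ be a primitive $n$th root of unity, so that $\omega=\zeta^2$ is a primitive $r$th root of unity. Fix a real transcendental number $\lambda>1$, and define functions on $\mathbb Z_n^d$ by

$$y_i(v)=\lambda^i\omega^{v_i},\qquad c_i=\prod_{l\ne i}\frac1{y_i-y_l}\qquad(1\le i\le d).$$

The $y_i$ have distinct absolute values, so each $c_i$ is finite and nonzero. We identify a function with the operator of multiplication by it, and put $(T_i\psi)(v)=\psi(v+e_i)$. For $j\ge0$ define

$$A_j=\sum_{i=1}^d y_i^jc_iT_i,\qquad B_j=\sum_{i=1}^d y_i^jc_iT_i^{-1},\qquad L_j=A_j+\theta_jB_j,$$

where $\theta_j=\zeta\omega^j$. Write $[P,Q]_\omega=PQ-\omega QP$.

Up to normalization, the $A_j$ are among the difference operators of Di Francesco and Kedem [12]. Relations of the following kind are standard for shifted quantum affine algebras [13]. We claim no novelty for them, but include a proof.

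**Lemma 4.2 (Exchange relations):** For $a,b\ge0$,

$$[A_a,A_{b+1}]_\omega=-[A_b,A_{a+1}]_\omega,\qquad [B_a,B_{b+1}]_{\omega^{-1}}=-[B_b,B_{a+1}]_{\omega^{-1}}. \tag{3}$$

If also $a+b\le2d-3$, then

$$B_bA_a=\omega A_aB_b. \tag{4}$$

*Proof:* For $l\ne i$, with the right side evaluated at $v$,

$$c_l(v\pm e_i)=c_l\,\frac{y_l-y_i}{y_l-\omega^{\pm1}y_i}. \tag{5}$$

In $A_aA_{b+1}-\omega A_{a+1}A_b$ the terms in $T_i^2$ cancel, and (5) gives

$$A_aA_{b+1}-\omega A_{a+1}A_b=\sum_{i\ne l}c_ic_l\,y_i^ay_l^b\,(y_l-y_i)\,T_iT_l .$$

The right side changes sign when $a$ and $b$ are exchanged. Adding this identity to its exchanged version proves the first relation in (3). The second is the same computation with $\omega^{-1}$ and $T_i^{-1}$.

For (4), take first $i\ne l$. By (5), the term $T_iT_l^{-1}$ has coefficient

$$c_ic_l\,y_i^ay_l^b\,\frac{y_l-y_i}{y_l-\omega y_i}\ \text{ in }A_aB_b,\qquad c_ic_l\,y_i^ay_l^b\,\frac{y_i-y_l}{y_i-\omega^{-1}y_l}\ \text{ in }B_bA_a .$$

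The second is $\omega$ times the first. The terms with $i=l$ contribute to $A_aB_b$ and $B_bA_a$, respectively,

$$\Sigma_1=\sum_i\frac{y_i^a(\omega y_i)^b}{\prod_{l\ne i}(y_i-y_l)(\omega y_i-y_l)},\qquad \Sigma_2=\sum_i\frac{(y_i/\omega)^ay_i^b}{\prod_{l\ne i}(y_i/\omega-y_l)(y_i-y_l)} .$$

The rational function

$$\frac{z^{a+1}(\omega z)^b}{\prod_{l=1}^d(z-y_l)(\omega z-y_l)}$$

has $2d$ simple poles. It is $O(z^{-2})$ at infinity because $a+b\le 2d-3$, so its residues sum to zero. The poles $y_i$ contribute $\Sigma_1/(\omega-1)$, and the poles $y_i/\omega$ contribute $\Sigma_2/(\omega(1-\omega))$. Hence $\Sigma_2=\omega\Sigma_1$. ∎

**Lemma 4.3 (Nilpotency):** $L_j^r=0$ for $0\le j\le d-2$.

*Proof:* Let $\sigma=y_1+\dots+y_d$. Directly, $A_j\sigma-\sigma A_j=(\omega-1)A_{j+1}$. Taking $a=b=j$ in (3) gives $A_jA_{j+1}=\omega A_{j+1}A_j$. Therefore

$$A_j^r\sigma-\sigma A_j^r=(\omega-1)(1+\omega+\dots+\omega^{r-1})A_{j+1}A_j^{r-1}=0 .$$

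So the $(v,w)$ entry of $A_j^r$ vanishes unless $\sigma(v)=\sigma(w)$. Since $\lambda$ is transcendental, this equality means that $w\equiv v \pmod r$ in every coordinate.

A nonzero entry also requires $w$ to be reached from $v$ by $r$ steps in positive directions. These steps must then all use the same coordinate. Thus

$$(A_j^r\psi)(v)=\sum_i\Big(\prod_{x=0}^{r-1}(y_i^jc_i)(v+xe_i)\Big)\psi(v+re_i).$$

The same argument gives the same formula for $B_j^r$, with $-e_i$ in place of $e_i$. The function $y_i^jc_i$ has period $r$ in each coordinate, so the two products agree. Also $v+re_i=v-re_i$, because $n=2r$. Hence $A_j^r=B_j^r$.

Potter's identity [14] states that if $QP=\omega PQ$, with $\omega$ a primitive $r$th root of unity, then $(P+Q)^r=P^r+Q^r$. By (4) it applies to $P=A_j$ and $Q=\theta_jB_j$. Since $\theta_j^r=-1$, we get $L_j^r=A_j^r-B_j^r=0$. ∎

Let $W_0=\mathbb C^{\mathcal N}$ and $W_j=\ker L_0\cap\dots\cap\ker L_{j-1}$.

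**Lemma 4.4 (Invariance):** $L_jW_j\subseteq W_j$ for $0\le j\le d-2$.

*Proof:* Put

$$\Phi_{a,b}=[A_a,A_b]_\omega+\theta_a\theta_b\,[B_a,B_b]_{\omega^{-1}} .$$

Since $\theta_a\theta_{b+1}=\theta_b\theta_{a+1}$, the relations (3) give $\Phi_{a,b+1}=-\Phi_{b,a+1}$.

Suppose $a,b\le d-2$ and $L_a\psi=0$, that is, $A_a\psi=-\theta_aB_a\psi$. By (4),

$$\theta_bA_aB_b\psi=-\omega^{-1}\theta_a\theta_bB_bB_a\psi,\qquad \theta_aB_aA_b\psi=-\omega A_bA_a\psi .$$

Substituting these into the expansion of $L_aL_b\psi$ gives $L_aL_b\psi=\Phi_{a,b}\psi$.

Now let $\psi\in W_j$ and $0\le a\le j-1$. Both $L_a\psi$ and $L_{j-1}\psi$ vanish, so

$$L_aL_j\psi=\Phi_{a,j}\psi=-\Phi_{j-1,a+1}\psi=-L_{j-1}L_{a+1}\psi .$$

If $a<j-1$, the right side is zero because $L_{a+1}\psi=0$. If $a=j-1$, the identity says that $L_aL_j\psi$ equals its own negative. In both cases $L_aL_j\psi=0$. ∎

### C. Proof of Theorem 4.1 ii) and iii)

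The case $q=0$ is trivial, so let $1\le q\le d-1$.

Let $n=2r$. By Lemmas 4.3 and 4.4, for $j<q$ the operator $L_j$ acts on $W_j$ and its $r$th power is zero. Its Jordan blocks have size at most $r$, so its kernel $W_{j+1}$ has dimension at least $(\dim W_j)/r$. Consequently

$$\dim W_q\ge \frac{n^d}{r^q}=2^qn^{d-q}.$$

For $\psi\in W_q$ and a node $v$, the equations $(L_j\psi)(v)=0$ read

$$\sum_i y_i^{\,j}\cdot c_i\,\psi(v+e_i)+\sum_i(\omega y_i)^j\cdot\zeta c_i\,\psi(v-e_i)=0,\qquad 0\le j<q .$$

This is a Vandermonde system on the $2d$ distinct numbers $y_i(v)$ and $\omega y_i(v)$. Any $q$ of its columns are linearly independent. So if $\psi$ vanishes at $k=2d-q$ neighbors of $v$, it vanishes at the other $q$. Lemma 4.1 proves ii).

Let $n$ be odd. Reduction modulo $n$ maps $\mathcal G^d_{2n}$ onto $\mathcal G^d_n$ and is a bijection on each neighborhood. The preimage of a $q$-forcing set is therefore $q$-forcing. By ii), $2^dF_q(\mathcal G_n^d)\ge2^q(2n)^{d-q}$, which proves iii). ∎

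## V. Concluding Remarks

For tie-free prisoner's dilemmas on tori with equal even sides, no placement of fixed cooperators is cheaper than a box whose nodes just reach the invasion threshold. In two dimensions this shows that the four-node theorem of Chen and Yu cannot be extended to any further tie-free prisoner's dilemma, even if four is replaced by another constant.

Several cases remain open. For odd $n$, $d\ge3$ and $d<k<2d$, our bounds differ by the factor $2^{2d-k}$. For $d\ge 3$ we have also not determined $\mu$ for odd sides $n<2k$ when $k\le d$, or for general unequal sides when $d<k<2d$. Games with ties need a separate analysis, as Proposition 3.1 shows.

## Appendix: Proof of Theorem 3.2

The four lines of the theorem are the cases $k=1,2,3,4$. For $k\le2$, every side is even or larger than $2k$, so Lemmas 3.3 and 3.4 and Theorem 4.1 i) give $\mu=2^k$. For $k=4$, Lemma 3.4 gives $\mu=NM$.

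Let $k=3$. The $3$-box $R=\mathbb Z_N\times\{0,1\}$ gives $\mu\le2N$. By [7, Theorem 2.6 of the arXiv version], for $3\le N\le M$ the number $F_1(\mathcal G_{N,M})$ equals $2N-1$ if $N=M$ is odd, and $2N$ otherwise. By Lemma 3.4, only the case $N=M=2h+1$ with $h\ge2$ remains, and there $\mu\in\{2N-1,2N\}$.

**Case I: $P^C_3<P^D_2$.** A defector can switch only if it has exactly one cooperating neighbor and that neighbor has three.

Let $\mathcal N_C$ be controlling, and start from $X(0)=\mathcal N_C$. Suppose a fixed node $u$ has a free neighbor, and consider the first step at which one of its free neighbors switches. That neighbor must copy $u$. So $u$ has three cooperating neighbors before this step, and they are all fixed. Thus every fixed node has at least three fixed neighbors, and each row or column meeting $\mathcal N_C$ contains at least two fixed nodes.

If some row and some column both missed $\mathcal N_C$, we could cut the torus along them. The lexicographically largest fixed node would then have at most two fixed neighbors. Hence $\mathcal N_C$ meets all rows or all columns, and $\mu=2N$.

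**Case II: $P^C_3>P^D_2$.** Now a cooperator $u$ outearns an adjacent defector $v$ exactly when $s(u)=3$ and $s(v)\le2$. Otherwise $v$ outearns $u$. Put

$$z=(1,-1),\qquad \mathcal N_2=R\cup\{z\},\qquad \mathcal N_1=\mathcal N_2\setminus\{(0,0),(0,1)\}.$$

We show that $\mathcal N_1$, which has $2N-1$ nodes, is controlling.

**Step 1: If $\mathcal N_C$ is $\mathcal N_1$ or $\mathcal N_2$, then moves lead from any $X\ne\mathcal N$ to $\mathcal N_C$.** For either choice:

- the free nodes form a connected subgraph;
- every free node has at most two fixed neighbors;
- every fixed node other than $z$ has at least two fixed neighbors.

It suffices to decrease $|X|$ when $X$ is calm and $\mathcal N_C\ne X\ne\mathcal N$. There is a free cooperator $u$ with a defecting neighbor $v=u+e$. By calmness, every such pair has $s(u)=3$ and $s(v)\le2$.

We first arrange that $u+g\ne z$ for both directions $g\perp e$. Suppose $u+g=z$. Then $u$ is $(0,-1)$, $(2,-1)$ or $(1,-2)$. The node $u'=u-g$ is a free cooperator, and neither $u'$ nor $v'=v-g$ is adjacent to $z$.

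If $v'$ were fixed, then $v$ would lie in row $0$. It would then be $(0,0)$ and have the three cooperating neighbors $u$ and $(\pm1,0)$, which is impossible. So $v'$ is free. Replace $(u,v)$ by $(u',v')$ if $v'$ defects, and by $(v',v)$ if it cooperates.

Now let $w=v+g$ belong to the set $U$ of Lemma 3.2. If $w$ has a free cooperating neighbor, calmness shows that $w$ is exposed and $s(w)\le2$. Otherwise $s(w)\le2$ and $u+g$ is a fixed node other than $z$. That node has three cooperating neighbors, namely $u$ and two fixed ones, so $w$ is again exposed. Lemma 3.2 decreases $|X|$.

**Step 2: If $\mathcal N_C=\mathcal N_1$, then moves lead from $\mathcal N_1$ to a state containing $\mathcal N_2$.** Take coordinates in $\{-h,\dots,h\}$, and let $Y_j=\{(x,y):|y|\le\min(|x|,j)\}$. Make the following moves. Throughout, every free cooperator has a cooperating neighbor.

1. Switch $(0,0)$. It has two cooperating neighbors, and $(1,0)$ has three.

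2. Switch all $(x,-1)$ with $x\ne0,1$. Each has at most two cooperating neighbors, and $(x,0)$ has three. The state is now $Y_1$.

3. For $j=2,\dots,h$ in turn, switch all $(x,\pm j)$ with $|x|\ge j$. Each has one cooperating neighbor, which has three. The state after this move is $Y_j$.

4. For $j=h,h-1,\dots,2$ in turn, switch $(j-1,j)$. Its cooperating neighbors are $(j-1,j-1)$ and $(j,j)$. The node $(j,j)$ has the three cooperating neighbors $(j,j-1)$, $(j+1,j)$ and $(j,j+1)$. The last of these was just switched if $j<h$, and equals $(h,-h)\in Y_h$ if $j=h$.

5. Switch $(0,0)$ back to defection. It is exposed because the defector $(0,1)$ has three cooperating neighbors.

6. Switch $(0,0)$ and $(0,1)$ together. Each has two cooperating neighbors, while $(1,0)$ and $(1,1)$ each have three.

**Step 3: Moves lead on to $\mathcal N$.** From now on treat $(0,0)$ and $(0,1)$ as fixed. They always have cooperating neighbors, so every move for $\mathcal N_2$ is also a move for $\mathcal N_1$. By Step 1 we reach the state $\mathcal N_2$.

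Switch the rest of row $-1$. Each of these nodes has at most two cooperating neighbors, and its neighbor in row $0$ has three. The state becomes $\mathbb Z_N\times\{-1,0,1\}$, which misses $N-3\ge2$ rows. Step 2 of Lemma 3.3 then leads to $\mathcal N$.

By Lemma 3.1, $\mathcal N_1$ is controlling, so $\mu=2N-1$. ∎
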